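# One weight, one sum: A short convergence proof for the Unified Budget-Aware schedule

Claude

*Autonomous unpublished manuscript*

## Abstract

The Unified Budget-Aware (UBA) schedule of Tang et al. sets the learning rate for a fixed number of iterations through one shape parameter $\varphi$. Its convergence theorem bounds the expected loss of stochastic gradient descent on a quadratic model by a bias term and a variance term. The published proof expands the iterates into matrix products and estimates each term twice, for $\varphi>2$ and for $\varphi<2$. We show that the whole bound is a single telescoping sum. One elementary inequality between consecutive weights gives both terms in both regimes, with the original constants. The argument also supplies a step missing from the published variance estimate. Finally, we make explicit four conventions on which the theorem depends, and show by examples that each is necessary.

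## 1 Introduction

Neural networks are often trained for a number of iterations that is fixed in advance, and the learning rate schedule largely decides how well those iterations are used [2, 3]. Tang et al. [1] derive the UBA schedule for this setting. Their main theorem [1, Theorem 1] is an explicit bound on the expected loss of stochastic gradient descent (SGD) at each step of a training phase.

The proof in [1] takes several pages. It first bounds a product of contraction factors by two comparisons of sums with integrals, one for each sign of $\varphi-2$. It then unrolls the matrix recursion, expands the loss and removes the cross terms between different times. Lastly, it bounds the bias by an eigenvector expansion and the variance by a trace computation, once in each regime. The resulting factors all have the same shape, which suggests a question.

<p align="center"><i>Do all of these estimates come from one inequality about a single SGD step?</i></p>

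We show that they do. Each decay factor in the theorem is a ratio $w_i/w_t$ of two terms of one sequence. It therefore suffices to check that a step of SGD contracts by at least as much as $w$ grows.

**Main contributions:**

1. We prove the UBA bound with its original constants, for every phase length and both regimes of $\varphi$. The complete proof is Appendix A. It needs no matrix products, traces, sum–integral comparisons or separate bias and variance analyses.
2. We justify the variance factor for $\varphi>2$, which does not follow from the product lemma of [1].
3. We show that the printed statement fails if it is read without the conventions used in its proof. We state these conventions and give the sharp step size constants.

## 2 Related work

**Budgeted training.** Li et al. [2] adapt learning rate schedules to a given budget, and Chen et al. [3] propose the REX schedule for the same purpose. Tang et al. [1] introduce UBA, which deforms the cosine schedule of Loshchilov and Hutter [4]. Tang et al. [5] later use the UBA family in an adaptive decay rule. We know of no proof of the UBA bound other than the one in [1]. From that proof we keep the estimates $1-x\le e^{-x}$ and $1+\cos\theta\le\pi-\theta$, and the idea of replacing the numerator of the schedule by its last value.

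**Convergence under a schedule.** The analysis in [1] follows Ge et al. [6] and Pan et al. [7]. The scalar recursion along an eigenvector that we use is standard. It appears in [7, Section 2], and Meterez et al. [8] simplify the analysis of linear regression in a similar way. Multiplying a recursion by weights so that it telescopes is also standard; see Lacoste-Julien et al. [9], Gower et al. [10] and Stich [11]. Jiang et al. [12] avoid product expansions for general schedules through an extension of Chung's lemma.

Our contribution is to read the weights off the UBA bound and to control them by a geometric mean (Lemma 1). The classical inequality between the geometric and logarithmic means [13] then handles both regimes at once.

## 3 Budgeted-iteration training on a quadratic model

### 3.1 One phase of the schedule

We use the model of [1]. Fix a phase $k$, omit the superscript $(k)$, and count time from the start of the phase. The steps are then $q=1,\dots,T$, where $T=T_{k+1}-T_k$.

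**Definition (Quadratic model).** Let $\bar W\in\mathbb R^N$ be the minimizer. The excess loss on a sample $\xi$ is $\frac12(W-\bar W)^\top H(\xi)(W-\bar W)$. The mean Hessian $H=\mathbb E\,H(\xi)$ has eigenvalues
$$0<\lambda_l\le\lambda_1\le\dots\le\lambda_N\le\lambda_u .$$
SGD starts at a given point $W_1$ and draws independent samples $\xi_q$. The error $x_q=W_q-\bar W$ satisfies
$$x_{q+1}=(I-\eta_qH)x_q+\eta_qn_q,\qquad n_q=\bigl(H-H(\xi_q)\bigr)x_q,\qquad \mathbb E[n_q\mid x_q]=0. \tag{1}$$

Put $F_q=\mathbb E[x_q^\top Hx_q]$. The expected excess loss at $W_q$ is $F_q/2$. The proof in [1] bounds the larger quantity $F_q$, and so do we.

**Definition (UBA schedule).** Let $0\le\eta_{\min}\le\eta_{\max}$ and $\Delta=\eta_{\max}-\eta_{\min}$. Let $\varphi\ge0$ with $\varphi\ne2$, and put
$$\theta_q=\frac{(2q-1)\pi}{2T},\qquad c_q=1+\cos\theta_q,\qquad d_q=2\varphi+(2-\varphi)c_q .$$
On a decaying phase ($k$ odd, which includes the single-phase schedule), the learning rate is
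$$\eta_q=\eta_{\min}+\frac{2\Delta c_q}{d_q}. \tag{2}$$
For $1\le q\le T$, both $c_q$ and $d_q$ are positive, and $c_q$ is decreasing.

### 3.2 Theoretical analysis

Fix $t\in\{1,\dots,T\}$. The exponent in [1, Theorem 1] is
$$\tau=\frac{4\lambda_l\Delta c_t}{\delta},\qquad\text{where}\quad\delta=\frac{(\varphi-2)\pi}{T}.$$
For $0\le q\le T$, define the positive numbers
$$D_q=\begin{cases}4+\delta\max\{q,1\}, & \varphi>2,\\[2pt] 2\varphi+(2-\varphi)(\pi-\theta_q), & \varphi<2.\end{cases}$$
In both regimes $D_q-D_{q-1}=\delta$, with the one exception that $D_1=D_0$ when $\varphi>2$.

**Proposition 1.** *Let $\lambda\ge\lambda_l$ and $w_q=e^{2\lambda\eta_{\min}q}D_q^{\tau}$. Then*
$$e^{-2\lambda\eta_q}\,w_q\le w_{q-1}\qquad(1\le q\le t).$$

This is the only fact about the shape of the schedule that the theorem needs. To connect it with SGD, let $\rho=1.278\ldots$ be the solution of $(\rho-1)e^{\rho}=1$. For $x\ge0$,
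$$(1-x)^2\le e^{-2x}\iff x\le\rho, \tag{3}$$
because $1-x\le e^{-x}$ always holds and $(x-1)e^x$ is increasing.

**Theorem 1** (the bound of [1, Theorem 1]). *Run (1) with the schedule (2). Suppose that $\mathbb E[n_qn_q^\top]\preceq\sigma^2H$ and $\eta_q\lambda_N\le\rho$ for $1\le q\le t$. Then the iterate produced by step $t$ satisfies $F_{t+1}\le R_t$, where*
$$R_t=\Bigl(\frac{D_0}{D_t}\Bigr)^{\tau}e^{-2\lambda_1\eta_{\min}t}\,\lambda_u\|W_1-\bar W\|_2^2+\sigma^2\sum_{i=1}^{t}\eta_i^2\sum_{j=1}^{N}\lambda_j^2\,e^{-2\lambda_j\eta_{\min}(t-i)}\Bigl(\frac{D_i}{D_t}\Bigr)^{\tau}.$$
*The preceding iterate satisfies $F_t\le e^{2\eta_t\lambda_N}R_t$. In particular, the expected excess loss at $W_t$ is also at most $R_t$ if $\eta_t\lambda_N\le\frac12\ln2$.*

Written out, the factors in $R_t$ are exactly those of [1], with $i=0$ for the bias and $i\ge1$ for the variance.

**For $\varphi>2$:**
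$$\Bigl(\frac{D_i}{D_t}\Bigr)^{\tau}=\left(\frac{4T+(\varphi-2)\pi\max\{i,1\}}{4T+(\varphi-2)\pi t}\right)^{\tau}.$$

**For $\varphi<2$:**
$$\Bigl(\frac{D_i}{D_t}\Bigr)^{\tau}=\left(\frac{(2\varphi+2\pi-\varphi\pi)-\frac{(2-\varphi)\pi}{T}(t-0.5)}{(2\varphi+2\pi-\varphi\pi)-\frac{(2-\varphi)\pi}{T}(i-0.5)}\right)^{-\tau}.$$

Our statement makes four conventions explicit.

(i) **Step size.** The proof in [1] starts by applying $(1-x)^2\le e^{-2x}$ at each $x=\eta_q\lambda_j$. By (3), this is precisely our condition $\eta_q\lambda_N\le\rho$.

(ii) **Time index.** That proof writes $W_t$ for the result of steps $1,\dots,t$, which is $W_{t+1}$ under (1). Theorem 1 treats both iterates.

(iii) **Eigenvalue in the bias.** The printed bias term contains $\lambda_i$ with an unbound index. We take the smallest eigenvalue $\lambda_1$, which also implies the version with $\lambda_l$.

(iv) **Direction of the phase.** That proof uses the decaying form (2) throughout.

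Section 4 shows that the bound is false if any one of these is dropped.

Proposition 1 also closes a gap. Lemma 1 of [1] concerns products that start at step $1$, whereas the variance term needs products that start at step $i+1$. For $\varphi>2$, its argument rests on $d_q\le D_q$. Started at $i+1$, it gives only $(D_{i+1}/D_{t+1})^\tau$, which is weaker than the stated $(D_i/D_t)^\tau$. The inequality $d_q\le D_{q-1}$ would remove this shift, but it fails at $q=T=2$. We use the intermediate bound $d_q\le\sqrt{D_{q-1}D_q}$.

## 4 Ablation of the hypotheses

The examples in this section are not used in the proof. In each one, $H(\xi)=H$, $\sigma=0$, $\lambda_l=\lambda_1$ and $\lambda_u=\lambda_N$.

**Step size.** Take $N=1$, $H=1$, $x_1=1$ and $\eta_{\min}=\eta_{\max}=\eta$. Then $F_{t+1}=(1-\eta)^{2t}$ and $R_t=e^{-2\eta t}$. If $\eta>\rho$, then (3) shows that $F_{t+1}/R_t$ and $F_t/R_t$ tend to infinity. Thus $\rho$ cannot be increased. In particular, the stability condition $\eta\lambda_u\le2$ mentioned in [1, Appendix A] is not sufficient.

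**Time index.** In the same example, the excess loss at $W_1$ is $1/2$ and $R_1=e^{-2\eta}$. The bound with $W_t$ read literally therefore fails whenever $\eta>\frac12\ln2$. Thus the second constant in Theorem 1 is also sharp.

**Eigenvalue in the bias.** Take $H=\operatorname{diag}(1,2)$, $x_1=(1,0)^\top$ and $\eta_{\min}=\eta_{\max}=0.1$. Then $F_{t+1}=0.81^t$. With $\lambda_2$ in place of $\lambda_1$, the bound would be $2e^{-0.4t}<2\cdot0.68^t$, which fails for large $t$.

**Direction of the phase.** For even $k$ the schedule of [1] increases. The quantity $c_q$ becomes $1-\cos\theta_q$ in the numerator and denominator of (2), while the printed $\tau$ stays the same. Fix $\varphi>0$ with $\varphi\neq2$, and take $N=1$, $H=1$, $x_1=1$, $\eta_{\min}=0$, $\eta_{\max}=1/3$ and $T=t^2$.

For $q\le t$ we have $1-\cos\theta_q\le\pi^2/(2t^2)$, and the denominator is at least $\min\{2\varphi,4\}$. Hence $\sum_{q\le t}\eta_q=O(1/t)$, and both $F_t$ and $F_{t+1}$ tend to $1$. However, $D_0$ and $D_t$ stay bounded, so the mean value theorem gives
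$$-\ln R_t=\tau\ln\frac{D_t}{D_0}\ge\frac{4(1+\cos\theta_t)(t-1)}{3\max\{D_0,D_t\}}\longrightarrow\infty .$$
Thus $R_t\to0$, and the bound fails on increasing phases.

## 5 Conclusion

The UBA convergence bound follows from a one-step inequality for the weights $e^{2\lambda\eta_{\min}q}D_q^\tau$. In the resulting sum, the bias is the boundary term and the variance is the accumulated noise. The two regimes of $\varphi$ differ only in one elementary estimate of the cosine. Like the original theorem, the result concerns the local quadratic model, and it does not control the error of that approximation for a neural network.

## Appendix

## A Propositions and lemmas

### A.1 Proof of Proposition 1

**Lemma 1.** *Let $1\le q\le T$, with $q\ge2$ if $\varphi>2$. Then $d_q^2\le D_{q-1}D_q$.*

*Proof.* If $\varphi<2$, then $c_q=\cos\theta_q-\cos\pi\le\pi-\theta_q$ gives $d_q\le D_q\le D_{q-1}$.

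If $a=\varphi-2>0$, then $d_q=4+a(1-\cos\theta_q)$. We have $1-\cos\theta_q\le\int_0^{\theta_q}\min\{s,1\}\,ds\le\frac78\theta_q$, since $\theta_q<4$ and the nondecreasing integrand has mean $\frac78$ on $[0,4]$. Also $\frac{\pi}{2T}\le\frac{\theta_q}{3}$, since $q\ge2$. Therefore
$$D_{q-1}D_q=(4+a\theta_q)^2-\Bigl(\frac{a\pi}{2T}\Bigr)^2\ge16+8a\theta_q+\tfrac89a^2\theta_q^2\ge\bigl(4+\tfrac78a\theta_q\bigr)^2\ge d_q^2.\qquad\square$$

*Proof of Proposition 1.* After taking logarithms and using (2), the claim is $\tau\ln(D_q/D_{q-1})\le4\lambda\Delta c_q/d_q$. If $\varphi>2$ and $q=1$, the left side is zero. Otherwise $D_q-D_{q-1}=\delta$, and
$$\tau\ln\frac{D_q}{D_{q-1}}=4\lambda_l\Delta c_t\,\frac{\ln D_q-\ln D_{q-1}}{D_q-D_{q-1}}\le\frac{4\lambda_l\Delta c_t}{\sqrt{D_{q-1}D_q}}\le\frac{4\lambda\Delta c_q}{d_q}.$$
The first inequality compares the logarithmic and geometric means: with $D_q/D_{q-1}=e^{2s}$, it reads $s/\sinh s\le1$. The second uses Lemma 1, $\lambda_l\le\lambda$ and $c_t\le c_q$. $\square$

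### A.2 Proof of Theorem 1

*Proof.* Let $u$ be a unit eigenvector of $H$ with eigenvalue $\lambda$, and put $m_q=\lambda\,\mathbb E[(u^\top x_q)^2]$. Project (1) onto $u$, square and take expectations. The cross term vanishes because $\mathbb E[n_q\mid x_q]=0$, and $\mathbb E[(u^\top n_q)^2]\le\sigma^2\lambda$. By (3),
$$m_{q+1}\le e^{-2\lambda\eta_q}m_q+\sigma^2\lambda^2\eta_q^2 .$$
Multiplying by $w_q$ and applying Proposition 1 gives
$$w_qm_{q+1}-w_{q-1}m_q\le\sigma^2\lambda^2\eta_q^2w_q. \tag{4}$$
Sum over $q=1,\dots,t$ and divide by $w_t$:
$$m_{t+1}\le\frac{w_0}{w_t}\,m_1+\sigma^2\lambda^2\sum_{i=1}^t\eta_i^2\,\frac{w_i}{w_t},\qquad\text{where}\quad\frac{w_i}{w_t}=e^{-2\lambda\eta_{\min}(t-i)}\Bigl(\frac{D_i}{D_t}\Bigr)^{\tau}.$$
Add these inequalities over an orthonormal eigenbasis. The left sides add up to $F_{t+1}$. In the first term on the right, use $\lambda\ge\lambda_1$ and $\sum_u m_1\le\lambda_u\|x_1\|_2^2$. This gives $F_{t+1}\le R_t$.

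For the preceding iterate, sum (4) only up to $t-1$ and use $w_{t-1}\ge e^{-2\lambda_N\eta_t}w_t$, which follows from Proposition 1. The same addition gives $F_t\le e^{2\eta_t\lambda_N}R_t$. $\square$
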